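# From Imitation Games to Banach, Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

McLennan and Tourky (2005) compute fixed points by solving a sequence of imitation games. We show that their procedure can be very slow on contractions, where simple iteration converges linearly. Suppose that each game is solved by the Lemke path starting at the newest point, as they suggest. Then, for a fixed contraction factor close to one, the error after $m$ steps in Hilbert space can be at least $2^{-\sqrt m}$, and the worst case convergence factor in $\mathbb R^d$ is $1-2^{-\Theta(d)}$. If arbitrary equilibria may be selected, there is a sharp threshold. For contraction factors below $2\sqrt2-2$ the error is bounded by a negative power of $m$, while above it the worst case error in Hilbert space lies between two negative powers of $\log m$.

**Keywords:** Imitation games, Lemke paths, contraction mappings, approximate fixed points, rates of convergence, lower bounds.

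## 1 Introduction

We give examples in which the fixed point algorithm of McLennan and Tourky (2005) converges very slowly even though the function is a contraction. We also give upper bounds that limit how slow it can be.

Let $C$ be a closed convex subset of a Hilbert space, and let $f\colon C\to C$. Given $x_1,\dots,x_m$ and their images $y_j=f(x_j)$, the algorithm forms the imitation game in which the mover's payoffs are $a_{ij}=-\|x_i-y_j\|^2$. It finds an *I-equilibrium* $\rho$, that is, a mixed strategy supported on the mover's best responses to it. The next point is the $\rho$-average of the images. The best responses are the points nearest to this average, so one step amounts to solving

$$x_{m+1}=\sum_{j=1}^m\rho_jy_j,\qquad \operatorname{supp}\rho\subset\operatorname*{argmin}_{j\le m}\|x_j-x_{m+1}\|. \tag{1}$$

We call any sequence obtained in this way an *imitation sequence*. McLennan and Tourky allow any equilibrium, and they single out the one at the end of the Lemke path that starts at the newest strategy $m$. We call this selection the *Lemke rule*.

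Suppose that $f$ is a *$q$-contraction*, meaning that it is $q$-Lipschitz with $0<q<1$, and that its fixed point is $x^*\ne x_1$. We measure progress by the best relative error so far,

$$e_m:=\min_{i\le m}\frac{\|x_i-x^*\|}{\|x_1-x^*\|}.$$

Simple iteration achieves $e_m\le q^{m-1}$. McLennan and Tourky report that their algorithm is also fast near contractive fixed points. They prove this for $q\le1/2$ (their Proposition 11) and analyze dimension one (their Proposition 12). In both cases they assume that the newest pure strategy is selected whenever it is an equilibrium, as it is under the Lemke rule. We ask how far these results extend.

Our first answer concerns the Lemke rule. For a certain $q_0<1$ there is a $q_0$-contraction of $\ell_2$ with $e_m\ge2^{-\sqrt m}$ for all $m$ (Theorem 7). Thus linear convergence fails. In $\mathbb R^d$ convergence is linear, but for the same $q_0$ the worst case number of steps per digit of accuracy is $2^{\Theta(d)}$ (Proposition 2 and Theorem 8). For simple iteration this number does not depend on $d$.

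Our second answer concerns arbitrary selections. Every imitation sequence of a contraction converges, with no compactness assumption. Its worst case behavior in Hilbert space changes abruptly at

$$q^*:=2\sqrt2-2=0.828\ldots$$

For $q<q^*$ the error is at most a negative power of $m$, and for $0.81\le q<q^*$ there are examples in which it is at least such a power. For $q^*<q<1$ the worst case error lies between two negative powers of $\log m$. In this last range, exponentially many steps may be needed in $\mathbb R^d$ to reach an accuracy that is only polynomially small in $d$ (Theorem 14). The examples for arbitrary selections do not follow the Lemke rule, and they often pass over an available pure equilibrium at the newest point.

The next section describes earlier work. Section 3 proves the upper bounds. Section 4 constructs the examples for the Lemke rule, and Section 5 those for arbitrary selections. Section 6 lists the questions that remain.

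## 2 Historical Background

The procedure (1) arose in a proof of Kakutani's theorem. The associated results on games were developed in McLennan and Tourky (2010). The algorithm is now part of the QuantEcon library, both as an alternative to simple iteration and as a solver for games with many players. We know of no rate of convergence for it beyond the two propositions mentioned above, and of no earlier lower bound for it on contractions.

Two kinds of lower bounds are close in spirit. Hirsch et al. (1989) show that every method based on function evaluations needs exponentially many of them to approximate Brouwer fixed points. Such a bound cannot hold for contractions with a fixed factor. There simple iteration is fast, and in unrestricted dimension its error bound is optimal among deterministic methods (see Jang and Ryu (2026)). Morris (1994) and Savani and von Stengel (2006) show that a single pivoting path can be exponentially long. In our examples for the Lemke rule every path has at most one edge, and the expense lies in the number of games.

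Another method that combines earlier images is that of Anderson (1965). Mai and Johansson (2020) show that it can cycle on a contraction, and Quartz et al. (2026) study which contraction factors guarantee its global convergence. Its weights can be negative. The weights in (1) are not, and we will see that this guarantees convergence but says little about its speed.

We use two standard results. The theorem of Kirszbraun (1934) states that a $q$-Lipschitz map from a subset of a Hilbert space into that space has a $q$-Lipschitz extension to the whole space. The lemma of Johnson and Lindenstrauss (1984) implies that any $M\ge2$ vectors can be mapped linearly into dimension $O(\eta^{-2}\log M)$ so that each inner product $\langle x,x'\rangle$ among them changes by at most $\eta\|x\|\|x'\|$.

Several other ideas are borrowed. Prescribing a Gram matrix and then extending the map is familiar from performance estimation (Ryu et al. (2020)). Proposition 3 is a quantitative form of the argument of Darbo (1955), using Maurey's sampling method (Pisier (1981)). The averaging in Proposition 4 goes back to Rankin (1955). The spiral in Lemma 10 is of the kind studied in phyllotaxis by van Iterson (1907), and Lemma 13 uses the direct product encoding of complexity theory.

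## 3 From Imitation Games to Banach

A *run* is a finite or infinite sequence of pairs $(x_m,y_m)$ satisfying (1). Throughout, $c$ and $C$ in estimates denote positive constants that may change from one statement to the next.

**Lemma 1.** *Consider a run with $\|y_m\|\le q\|x_m\|$ for all $m$, where $q<1$.*

*(a) Each $x_{m+1}$ has a nearest earlier point $x_j$ such that $\langle y_j,x_{m+1}\rangle\ge\|x_{m+1}\|^2$. In particular $\|x_{m+1}\|\le q\|x_j\|$.*

*(b) If $m\ne n$, then $\|x_m-x_n\|\ge(1-q)\max\{\|x_m\|,\|x_n\|\}$.*

*Proof.* For (a), take the inner product of (1) with $x_{m+1}$. With $j$ as in (a) and any $i\le m$,

$$\|x_i-x_{m+1}\|\ge\|x_j-x_{m+1}\|\ge(q^{-1}-1)\|x_{m+1}\|.$$

Together with $\|x_i\|\le\|x_{m+1}\|+\|x_i-x_{m+1}\|$, this gives (b). ■

We fix one $x_j$ as in (a) and call $x_{m+1}$ its *child*. The run then becomes a tree rooted at $x_1$.

For the rest of this section $\{x_m\}$ is an imitation sequence of a $q$-contraction, normalized so that $x^*=0$ and $\|x_1\|=1$. By Lemma 1 it stays in the unit ball. Let $T(\varepsilon)$ be the number of terms of norm at least $\varepsilon$. Since $T(e_m)\ge m$, bounds on $T$ give bounds on $e_m$.

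**Proposition 2.** *In $\mathbb R^d$ we have $e_m\le2^{1-m/K}$, where $K=(5/(1-q))^d$.*

*Proof.* By Lemma 1, the terms with norm in $(t/2,t]$ are the centers of disjoint balls of radius $(1-q)t/4$. These lie in a ball of radius $5t/4$, so there are at most $K$ of them. Hence $T(\varepsilon)\le K(1+\log_2(1/\varepsilon))$ for $\varepsilon\le1$. ■

**Proposition 3.** *In any Hilbert space, $x_m\to0$ and $e_m\le C(\log(m+1))^{-c}$, where $c$ and $C$ depend only on $q$.*

*Proof.* Let $\theta=(1+q)/2$ and $\ell=\lceil36/(1-q)^2\rceil$. Suppose that the sequence is covered by $K$ closed balls of radius $t$ with centers in the domain of $f$. Assign each $x_j$ to one ball containing it, and let $z_j$ be the center.

If $x_{m+1}$ is not the first term assigned to its ball, its nearest earlier points are within $2t$ of it. For $j\in\operatorname{supp}\rho$ the points $f(z_j)$ are therefore within $3t$ of $f(x_{m+1})$. Their $\rho$-average $z$ is within $qt$ of $x_{m+1}$. If we draw $\ell$ of them independently according to $\rho$, the mean of the sample has expected squared distance at most $9t^2/\ell$ from $z$. So some such mean is within $\theta t$ of $x_{m+1}$.

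Thus $K^\ell+K$ balls of radius $\theta t$, again centered in the domain, cover the sequence. Starting from the unit ball, we find that fewer than $2^{\ell^i}$ balls of radius $\theta^i$ suffice. If $2\theta^i<(1-q)\varepsilon$, Lemma 1 shows that each contains at most one term of norm at least $\varepsilon$. Therefore $T(\varepsilon)\le\exp(C\varepsilon^{-C})$, which implies both claims. ■

**Proposition 4.** *If $q<q^*$, then in any Hilbert space $e_m\le Cm^{-c}$, where $c$ and $C$ depend only on $q$.*

*Proof.* A term of norm at least $\varepsilon$ has depth at most $\log(1/\varepsilon)/\log(1/q)$ in the tree. It therefore suffices to bound the number of children of a term $x\ne0$. Rescale so that $\|x\|=1$, and let $y=f(x)$. The children lie in the ball with center $y/2$ and radius $\|y\|/2\le q/2$. Put

$$\Delta:=\tfrac12(1-q/2)^2-q^2/4=\tfrac18\bigl(8-(2+q)^2\bigr)>0.$$

Consider $K\ge2$ children whose squared distances to $x$ differ by at most $\Delta/2$. Let $\bar z$ be their mean and $V$ their mean squared distance from $\bar z$. Then

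$$V+\|\bar z-y/2\|^2\le q^2/4.$$

Of any two children, the later one is at least as far from the earlier one as it is from $x$. Averaging over pairs gives

$$\frac{2KV}{K-1}\ge V+\|\bar z-x\|^2-\frac\Delta2 .$$

Combining the two inequalities, and using $V\le1/4$,

$$\tfrac12(1-q/2)^2\le\|\bar z-x\|^2+\|\bar z-y/2\|^2\le\frac{q^2}4+\frac\Delta2+\frac1{2(K-1)}.$$

Hence $K\le1+1/\Delta$. All the squared distances to $x$ lie in $[0,4]$, so $x$ has at most $(1+1/\Delta)(1+8/\Delta)$ children. ■

## 4 Slow Sequences from Short Paths

The sequence constructed in this section is divided into rows, each of which is nearly an orbit of an isometry. A contraction cannot sustain such an orbit for long. However, most steps will put a small weight on the image of a point in the preceding row, which is farther from the fixed point, and this makes up the loss. In this way each row lasts eight steps longer than its predecessor.

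### 4.1 The points

Row $k=1,2,\dots$ consists of the pairs $(k,t)$ with $t\in\mathbb Z$ and $|t|\le4k$. We identify these pairs, in lexicographic order, with the indices $m=1,2,\dots$.

The index $m=(k,t)$ is *linked* if $-4(k-1)\le t<4(k-1)$, and its *partner* is then $m'=(k-1,t)$. In this case $m+1=(k,t+1)$ and $m'+1=(k-1,t+1)$. The other indices are *free*. They are the first four and the last five of each row. Let $\chi_m=1$ if $m$ is free and $\chi_m=0$ otherwise.

Given points $x_m$, write $D(m,n)=\|x_m-x_n\|^2$. Let $p_m=x_{m'+1}-x_{m+1}$ if $m$ is linked, and $p_m=0$ if $m$ is free.

**Lemma 5.** *There are $\Lambda\in(1.78,1.8)$, $c>0$, and points $x_m\in\ell_2$ with the following properties, where $R_m=\Lambda^{-k}$ for $m$ in row $k$, and $m\ne n$.*

*(a) $R_m\le\|x_m\|\le1.01R_m$.*

*(b) $D(m+1,n+1)\le D(m,n)-c(\chi_mR_m^2+\chi_nR_n^2)$.*

*(c) If $m$ is linked, then $\langle p_m,x_{m+1}\rangle\ge cR_m^2$. If $n$ is also linked, then $\langle p_m-p_n,x_{m+1}-x_{n+1}\rangle\ge c(R_m^2+R_n^2)$.*

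*(d) If $m$ is linked, then $\langle p_m,x_{m'}-x_m\rangle\le-cR_m^2$.*

*(e) If $m$ is linked, then $D(m',m+1)=D(m,m+1)$. For every $m$, and every $i<m$ that is not its partner, $D(i,m+1)\ge D(m,m+1)+cR_i^2$.*

*Proof.* Let $\tau>0$ be small, and put $\Delta=\tau/20$ and $\kappa=\Delta/1000$. Let $b=\alpha+1.48\,\mathrm i$ and $\Lambda=|b|$, where $\alpha>0$ is determined by

$$(1+\tau)(\Lambda^2-1)=2.22. \tag{2}$$

As $\tau\to0$ we have $\alpha^2\to1.0296$. We may therefore assume that $1.01<\alpha<1.02$ and $3.2<\Lambda^2<3.22$.

We set $x_m=v_m+w_m$, where the $v$'s and the $w$'s lie in orthogonal subspaces. The first subspace is complex $\ell_2(\mathbb Z)$, with basis $\{\mathbf e_t\}$, regarded as a real Hilbert space. Let

$$v_{(k,t)}=\tfrac12\,b^{-k}\,\mathrm i^{\,t}\,(\mathbf e_t+\mathbf e_{t+1}+\mathbf e_{t+2}+\mathbf e_{t+3}).$$

Then $\|v_m\|=R_m$. The inner product $\langle v_{(k,t+l)},v_{(j,t)}\rangle$ does not depend on $t$, and it vanishes if $|l|\ge4$. In units of $\Lambda^{-2k}$, its values for $j=k$ and $j=k-1$ are:

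| $l$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| $j=k$ | $0$ | $-1/2$ | $0$ | $1$ | $0$ | $-1/2$ | $0$ |
| $j=k-1$ | $0.37$ | $-\alpha/2$ | $-1.11$ | $\alpha$ | $1.11$ | $-\alpha/2$ | $-0.37$ |

Let $h_m\in\{1,\dots,9\}$ be the number of free indices $n\ge m$ in the row of $m$. Thus $h_m=5$ for linked $m$. We give the following pairs a weight $\gamma$, whenever both indices exist, and we give all other pairs weight zero.

| pair | weight |
|---|---|
| $(k-1,t),\ (k,t+1)$ | $1$ |
| $(k-1,t+1),\ (k,t)$ | $11$ |
| $(k,t),\ (k,t+8k-2)$ | $2$ |
| $(k,t),\ (k,t+1)$ with $t<-4(k-1)$ | $1/2$ |
| $m,\ m+1$ with $m$ linked | $1+(5-\Lambda^2h_{m'})/1000$ |
| $(k,t),\ (k,t+1)$ with $t\ge4(k-1)$ | $3$ |

The fifth weight lies in $[0.97,1.01]$, and the weights of consecutive pairs are nondecreasing along each row. We require

$$\|w_m\|^2=(\tau+\kappa h_m)R_m^2,\qquad 2\langle w_m,w_n\rangle=\Delta\gamma(m,n)R_n^2\quad(m<n).$$

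Such vectors exist. Give each weighted pair its own coordinate, in which both of its vectors have the entry $(\Delta\gamma(m,n)R_n^2/2)^{1/2}$. The weights at any index sum to at most $34$, so this uses at most $17\Delta R_m^2<\tau R_m^2$ of the squared norm of $w_m$. A private coordinate supplies the rest. Property (a) is now clear.

*Proof of (b).* Write $G(m,n)=2\langle x_m,x_n\rangle$. For every $n$ we have $\|x_n\|^2-\|x_{n+1}\|^2\ge\kappa\chi_nR_n^2$. If neither $m$ nor $n$ ends a row, then $G(m+1,n+1)\ge G(m,n)$, and (b) follows.

Now let $m=(k,4k)$, so that $m+1=(k+1,-4k-4)$, and use $R_{m+1}^2$ as the unit. By (2), $\|x_m\|^2-\|x_{m+1}\|^2=2.22+\kappa(\Lambda^2-9)$. It therefore suffices to show that

$$G(m,n)-G(m+1,n+1)\le2.22-9\kappa. \tag{3}$$

If $n=(k+1,4k+1)$, then $G(m,n)=2.22+\Delta$. The pair $m+1,n+1$ has weight $2$, and $G(m+1,n+1)=2\Delta$, so (3) holds.

For any other $n$ the $w$'s contribute at most $11\Delta$ to the left side of (3). We claim that the $v$'s contribute at most $2\alpha<2.04$.

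Suppose first that $\langle v_m,v_n\rangle\ne0$. Then $n=(j,t)$ with $|t-4k|\le3$. It follows that $j\ge k$, that $t>0$, and that $n$ does not end a row. Hence $\langle v_{m+1},v_{n+1}\rangle=0$. Moreover $\langle v_m,v_n\rangle\le\alpha$, by the first table if $j\le k+1$ and by Cauchy–Schwarz otherwise.

Suppose instead that $\langle v_m,v_n\rangle=0$. The vector $v_{m+1}$ is orthogonal to the $v$'s of rows $1,\dots,k$, so Cauchy–Schwarz gives $\langle v_{m+1},v_{n+1}\rangle\ge-1$. This proves the claim, and (3) follows.

*Proof of (c).* For linked $m$ we have $p_m=(b-1)v_{m+1}+w_{m'+1}-w_{m+1}$. Therefore

$$\langle p_m-p_n,x_{m+1}-x_{n+1}\rangle=(\alpha-1)\|v_{m+1}-v_{n+1}\|^2+O(\tau)(R_m^2+R_n^2).$$

Also $\|v_{m+1}-v_{n+1}\|^2\ge(R_m^2+R_n^2)/7$. Within a row this follows from the first table, and otherwise from comparing norms. This gives the second inequality for small $\tau$. Likewise $\langle p_m,x_{m+1}\rangle=(\alpha-1+O(\tau))R_m^2$.

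*Proof of (d).* We have

$$2\langle p_m,x_{m'}-x_m\rangle=G(m',m'+1)+G(m,m+1)-G(m'+1,m)-G(m',m+1).$$

The contributions of the $v$'s cancel. Those of the $w$'s total at most $\Delta(3\Lambda^2+1.01-11-1)R_m^2<-\Delta R_m^2$.

*Proof of (e).* If $m$ ends a row, then $x_{m+1}$ is orthogonal to all earlier points. The claim then follows from

$$\|x_i\|^2\ge\|x_m\|^2+cR_i^2\qquad(i<m). \tag{4}$$

Otherwise let $m=(k,t)$, and for $i\le m$ put

$$E_i=\bigl(\|x_i\|^2-G(i,m+1)\bigr)/R_m^2-(1+\tau).$$

Then $D(i,m+1)-D(m,m+1)=(E_i-E_m)R_m^2$. Equation (2) and the tables give:

- $E_m=\kappa h_m-\Delta\gamma(m,m+1)<-\Delta/4$.
- $E_i=\kappa\Lambda^2h_i-\Delta$ for $i=(k-1,t)$. This index exists only if $m$ is linked or $t=4(k-1)$.
- $E_i\ge2.22-2\alpha-11\Delta>0.1$ for the other $i$ in row $k-1$.
- $E_i\ge-2\Delta$ for $i<m$ in row $k$, and $E_i\ge0$ for these $i$ if $t<4(k-1)$.
- $E_i\ge r^2-2r-1-\tau\ge r^2/4$ in earlier rows, where $r=R_i/R_m>3.2$.

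If $m$ is linked, the choice of the fifth weight makes $E_{m'}=E_m$. If $t<4(k-1)$, every $i<m$ other than a partner has $E_i\ge0$. If $t\ge4(k-1)$, then $E_m\le9\kappa-3\Delta$ while all other $E_i$ are at least $-2\Delta$. With the last estimate for distant rows, this proves (e). ■

### 4.2 The contraction

For $\vartheta>0$ define the images recursively by

$$y_m=\begin{cases}x_{m+1}&\text{if $m$ is free,}\\ x_{m+1}-\vartheta(y_{m'}-x_{m+1})&\text{if $m$ is linked.}\end{cases} \tag{5}$$

We need only the beginning of the Lemke path from the pure strategy $m$. If $m$ is the unique best response to itself, the path stops there. If the unique best response is $j\ne m$, the path transfers probability from $m$ to $j$ until a second best response appears or the probability of $m$ vanishes. If that second best response is $m$, the path has reached an I-equilibrium and stops.

**Lemma 6.** *If $\vartheta$ is small enough, there is $c'>0$ such that*

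$$\|y_m-y_n\|^2\le\|x_m-x_n\|^2-c'(R_m^2+R_n^2)\qquad(m\ne n), \tag{6}$$

*and for every $m$ the Lemke rule applied to $(x_1,y_1),\dots,(x_m,y_m)$ yields $x_{m+1}$.*

*Proof.* When $\vartheta\Lambda\le1/2$, induction in (5) gives $\|y_m-x_{m+1}\|=O(\vartheta R_m)$. Substituting this back into (5) gives $y_m=x_{m+1}-\vartheta p_m+O(\vartheta^2R_m)$, uniformly in $m$. Hence

$$\|y_m-y_n\|^2=D(m+1,n+1)-2\vartheta\langle p_m-p_n,x_{m+1}-x_{n+1}\rangle+O(\vartheta^2)(R_m^2+R_n^2).$$

If both indices are free or both are linked, (6) follows from (b) and (c). If $m$ is linked and $n$ is free, the right side is at most

$$D(m,n)-cR_n^2-2c\vartheta R_m^2+C\vartheta R_mR_n+O(\vartheta^2)(R_m^2+R_n^2).$$

Since $C\vartheta R_mR_n\le\frac c2R_n^2+O(\vartheta^2)R_m^2$, we again obtain (6).

If $m$ is free, (e) says that $x_m$ is the unique nearest point to $y_m=x_{m+1}$, so the path stops at once.

If $m$ is linked, let $z(s)=(1-s)y_m+sy_{m'}$ and $\sigma=\vartheta/(1+\vartheta)$, so that $z(\sigma)=x_{m+1}$. For $0\le s\le\sigma$ the point $z(s)$ is within $O(\vartheta R_m)$ of $x_{m+1}$. By (e), only $x_m$ and $x_{m'}$ can be nearest to it. The affine function

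$$s\mapsto\|z(s)-x_m\|^2-\|z(s)-x_{m'}\|^2$$

vanishes at $\sigma$. Its slope is $2\langle p_m,x_{m'}-x_m\rangle+O(\vartheta R_m^2)$, which is negative by (d). Thus $m'$ is the unique best response for $0\le s<\sigma$, and $m$ joins it at $s=\sigma$. The path ends there. ■

These paths meet no degenerate vertex, so the method used to resolve degeneracy is irrelevant.

**Theorem 7.** *There are $q_0<1$, a $q_0$-contraction of $\ell_2$, and an initial point for which the Lemke rule gives $e_m\ge2^{-\sqrt m}$ for all $m$. Every Lemke path involved has at most one edge.*

*Proof.* By (a) and (6), the map $x_m\mapsto y_m$ has a Lipschitz constant $q_0<1$. Extend it by Kirszbraun's theorem. Both sequences converge to $0$, so $0$ is the fixed point. By Lemma 6 the Lemke rule generates $\{x_m\}$.

If $m$ is in row $k$, then $m\ge4(k-1)^2$. Therefore $e_m\ge\Lambda^{-\sqrt m/2}/1.01\ge2^{-\sqrt m}$. ■

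The domain can be taken to be compact, as in Kakutani's theorem. The closed convex hull of the two null sequences is compact, and we may compose $f$ with the nearest point projection onto it.

### 4.3 Finite dimensions

**Theorem 8.** *After increasing $q_0<1$ if necessary, there is $c>0$ with the following property. For every large $d$ there are a $q_0$-contraction of $\mathbb R^d$ and an initial point for which the Lemke rule gives*

$$\liminf_{m\to\infty}e_m^{1/m}\ge1-2^{-cd}.$$

By Proposition 2, only the constant $c$ can be improved.

*Proof.* Fix $\vartheta$ as in Lemma 6. Letting $n\to\infty$ in (6) gives

$$\|y_m\|^2\le\|x_m\|^2-c'R_m^2. \tag{7}$$

Let $x_1,\dots,x_M$ be the first $K$ rows, so that $4K^2\le M\le9K^2$. Let $\eta>0$ be a small constant independent of $K$. Map these points into dimension $O(\log K)$ by the Johnson–Lindenstrauss lemma. For linked $m$, the quantity $g_m=D(m,m+1)-D(m',m+1)$ was zero and is now $O(\eta R_m^2)$. We restore these ties with four more coordinates.

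The first new coordinate of $x_{(k,t)}$ is $(-1)^{k+t}\sqrt{C\eta}\,\Lambda^{-k}$. It increases $g_m$ by $C\eta(4-(\Lambda-1)^2)R_m^2$. For a suitable $C$ we then have $0\le g_m=O(\eta R_m^2)$.

Next, working backward from row $K$, put $u_{m'}=u_m+g_m$ for linked $m\le M$. Put $u_i=0$ if $i$ is not the partner of such an $m$. Summing a geometric series shows that $0\le u_m=O(\eta R_m^2)$. Append to $x_m$, for $m=(k,t)$, the vector in $\mathbb R^3$ that has $\sqrt{u_m}$ in position $k+t$ modulo $3$ and zeros elsewhere. The indices $m'$, $m$, and $m+1$ use different positions, so $g_m$ becomes $g_m+u_m-u_{m'}=0$.

Define $y_m$ for $m<M$ by (5). Each $y_m$ is a fixed linear combination $\sum_i\lambda_ix_i$ with $\sum_i|\lambda_i|R_i=O(R_m)$. Thus each inner product of $x_m$ or $y_m$ with $x_n$ or $y_n$ has changed by $O(\eta R_mR_n)$. For small $\eta$, properties (d) and (e) and inequalities (4), (6), and (7) survive with slightly smaller constants. As in Lemma 6, the Lemke rule generates $x_1,\dots,x_M$.

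We now repeat this block at smaller scales. Let $\theta=\Lambda^{-2K}$, and put

$$y_M=\theta x_1,\qquad x_{m+M}=\theta x_m,\qquad y_{m+M}=\theta y_m.$$

The norms in any block are $O(\Lambda^{-K})$ times the smallest norm in the block before it. For large $K$, (4) shows that $x_M$ is the unique nearest point to $y_M$, and earlier blocks never supply a best response during later ones. So the Lemke rule generates the whole sequence.

It remains to check the Lipschitz constant. For two points of the first block other than $x_M$ we use (6). For the pair $x_n,x_M$ with $n<M$, the tables give $\langle x_n,x_M\rangle\le\frac32\Delta R_M^2+O(\eta R_nR_M)$. Combining this with (7) and $\|y_M\|=O(\Lambda^{-K}R_M)$ gives (6) for this pair too, with a smaller constant. The other blocks are scaled copies. For points in different blocks, the later point and its image are negligible in comparison with the earlier point, and (7), which also holds for $m=M$, applies. Hence the Lipschitz constant is bounded below one, uniformly for large $K$, and we extend by Kirszbraun's theorem.

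Finally, $\liminf e_m^{1/m}\ge\theta^{1/M}\ge\Lambda^{-1/(2K)}\ge1-1/K$. In dimension $d$ we can take $K\ge2^{cd}$. ■

## 5 The Threshold for Arbitrary Equilibria

We now show that the constant in Proposition 4 cannot be improved. Most of the construction uses a map close to $x\mapsto\lambda x$. Its orbits travel toward the origin along rays, and mixed equilibria start new orbits between the old ones. We first obtain two orbits from one, and then make their number grow.

Fix $\lambda\in[0.805,0.85]$ and $\eta\in(0,0.05]$. We work in a complex Hilbert space, regarded as a real one. A run of nonzero points is *admissible* if there is $\varphi\colon(0,\infty)\to\mathbb C$ with

$$|\varphi|\le\lambda,\qquad|\varphi(s)-\varphi(t)|\le\eta|\log(s/t)|,\qquad\|y_m-\varphi(\|x_m\|)x_m\|\le\eta\|x_m\|.$$

**Lemma 9.** *For every admissible run there is a $(\lambda+21\eta)$-Lipschitz map $f$ of the space with $f(0)=0$ and $f(x_m)=y_m$ for all $m$.*

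*Proof.* The map $x\mapsto\varphi(\|x\|)x$, with $0\mapsto0$, is $(\lambda+\eta)$-Lipschitz, because $t\log(s/t)\le s-t$ for $t\le s$. Lemma 1 with $q=0.9$ gives $\|x_m\|+\|x_n\|\le20\|x_m-x_n\|$. So the remainder $y_m-\varphi(\|x_m\|)x_m$, extended by zero at the origin, is a $20\eta$-Lipschitz function of $x_m$. Apply Kirszbraun's theorem. ■

### 5.1 From one orbit to two

While building a run we may postpone the choice of $y_j$ until it is needed. A finite run *ends in a generation* of size $N$ and radius $R$ if:

- it contains points $Rv_1,\dots,Rv_N$ whose images have not yet been chosen;
- the *directions* $v_i$ are unit vectors with $\langle v_i,v_j\rangle\le0.9$ for $i\ne j$;
- all its other points have norm at least $R/\lambda$.

**Lemma 10.** *There is an admissible run in $\mathbb C$ that ends in a generation of size two and some radius $R$, with $\varphi=\lambda$ on $(0,R]$.*

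*Proof.* We begin with a spiral. Let $\omega=-0.15+y\mathrm i$. The quantity $|(1+\omega)(1+\omega^2)|^2$ is less than $0.996$ at $y=1.251$ and greater than $1.003$ at $y=1.252$. Choose $y$ in between so that it equals one. Then $|\omega-1|=|\omega^4-1|$. To within $0.01$,

$$\omega^2=-1.54-0.38\mathrm i,\qquad\omega^3=0.70-1.88\mathrm i,\qquad\omega^4=2.24+1.16\mathrm i.$$

We have $|\omega-1|<1.71$, while $|\omega^l-1|>1.8$ for $l=2$, $l=3$, and $l\ge5$. The last case holds because $|\omega|^5>3$.

Put $x_m=\omega^{-m}$. The earlier points nearest to $x_{m+1}$ are then $x_m$ and, if $m\ge4$, $x_{m-3}$. We will gradually shift the equilibrium weight from the first of these to the second.

Let $\beta=\omega^3$ and $P_\sigma=1/(1-\sigma+\sigma\beta)$ for $0\le\sigma\le1$. The linear function $\operatorname{Im}z+0.04\operatorname{Re}z$ is at least $1.245$ at both $\omega$ and $\omega^4$. Therefore

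$$|P_\sigma/\omega|=|(1-\sigma)\omega+\sigma\omega^4|^{-1}<0.805\le\lambda.$$

Let $\sigma_m$ equal $0$ for $m\le6$, then increase to $1$ in very small steps, and then stay there. The numbers $\beta P_{\sigma_m}$ and $P_{\sigma_{m+3}}$ lie in the closed fourth and first quadrants respectively. Their ratio is close to $\beta$, so they form a real basis of $\mathbb C$, and

$$1=s_m\beta P_{\sigma_m}+t_mP_{\sigma_{m+3}}\qquad\text{with }s_m,t_m\ge0.$$

Define $y_m$ by the first of the following equations. The second follows from $x_{m+1}=\beta x_{m+4}$.

$$y_m-x_{m+1}=-s_m(\beta-1)P_{\sigma_m}x_{m+1},\qquad y_m-x_{m+4}=t_m(\beta-1)P_{\sigma_{m+3}}x_{m+4}.$$

For $m\ge4$ these show that $x_{m+1}$ lies on the segment from $y_m$ to $y_{m-3}$. For $m\le3$ we have $s_m=0$ and $y_m=x_{m+1}$. So this is a run.

As the steps in $\sigma_m$ tend to zero, $s_m-\sigma_m\to0$ uniformly. Since $1-\sigma(\beta-1)P_\sigma=P_\sigma$, it follows that $y_m/x_m-P_{\sigma_m}/\omega\to0$ uniformly. Once $\sigma_m=1$ we have $t_m=0$ and $y_m=x_{m+4}$, and the run consists of four interleaved orbits.

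From some later time on we continue only the terms $u_n=x_{2n}$, so that the image of $u_n$ is $u_{n+2}$. Omitting the other terms preserves (1). Write $u_{n+1}=-\exp(-\xi_n)u_n$. Initially $\xi_n=\log(-\omega^2)\approx0.463+0.239\mathrm i$. After a few steps, move $\xi_n$ very slowly along the segment to $\frac12\log(1/\lambda)$.

On this segment $|\exp(-2\xi)|\le\lambda$, $|\xi|<\log2$, and $2|\xi|<3\operatorname{Re}\xi$. The last two inequalities imply

$$|e^{2\xi}-1|<|e^\xi+1|\qquad\text{and}\qquad|e^{2\xi}-1|<e^{3\operatorname{Re}\xi}-1,$$

with uniform margins. For slow enough motion, the first shows that $u_n$ is nearer to $u_{n-2}$ than to $u_{n-1}$. The second shows that it is nearer to $u_{n-2}$ than to any point of norm at least $|u_{n-3}|$, which covers all other earlier points. So (1) continues to hold.

Hold $\xi_n$ at its final value for many steps. The two orbits now lie on opposite rays, each shrinks by the factor $\lambda$, and the ratio of their norms is $\sqrt\lambda$. For $L$ further steps, with $L$ large, let the outer orbit shrink by $\lambda^{1+1/(2L)}$ instead. Each new point is still nearest to its predecessor on its own ray, and the orbits end with equal norms.

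Finally, define $\varphi$ by interpolating, linearly in the logarithm of the norm, the multipliers $P_{\sigma_m}/\omega$, then $\exp(-2\xi_n)$, and then $\lambda$. While these vary, the logarithm of the norm falls by at least $0.08$ per step. The run is therefore admissible if all the changes are slow enough. ■

### 5.2 Growing generations

From now on $\varphi=\lambda$, and a point $x$ whose image is never used is given the image $\lambda x$. A generation of radius $R$ is *settled* if every point of the run with norm less than $2R$ lies on the ray through one of its directions.

**Lemma 11.** *Suppose that an admissible run ends in a generation of radius $R$ with directions $v_1,\dots,v_N$. Let $v'_1,\dots,v'_{N'}$, where $N'\le N$, be unit vectors orthogonal to all the $v_i$, with pairwise inner products at most $0.9$. Then the run has an admissible extension ending in a settled generation with directions $v_i'$ and radius $cR$, where $c$ depends only on $\lambda$ and $\eta$.*

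*Proof.* Take $L$ with $\pi/(2L)<\min\{\eta,0.005\}$. For $l=1,\dots,L$ in turn, append the points

$$\lambda^lR\Bigl(\cos\frac{\pi l}{2L}\,v_i+\sin\frac{\pi l}{2L}\,v_i'\Bigr),\qquad i\le N',$$

each as the image of the point with the same $i$ at stage $l-1$.

Rescale so that stage $l-1$ has radius one. A new point is within $0.2$ of its predecessor. Its direction has inner product at most $0.9$ with the direction of any other point of stage $l-1$ or $l$, so it is at least $\lambda\sqrt{0.19}>0.35$ from such a point. It is at least $1/\lambda-\lambda>0.32$ from all older points. Thus (1) holds with a pure strategy.

Five further stages with the directions held fixed are valid for the same reasons. They settle the generation, since $\lambda^{-5}>2$. ■

**Lemma 12.** *For each $N\ge2$ there is a configuration of $N$ directions such that a settled generation with these directions and radius $R$ extends admissibly to a generation of size $N+\lfloor N/2\rfloor$ and radius $\lambda^2R$.*

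*Proof.* Take $R=1$. Arrange the directions in pairs $v,v'$ with $\langle v,v'\rangle=2\lambda^2-1$, lying in mutually orthogonal planes. If $N$ is odd, add one more orthogonal direction. Let the image of each $v$ be $\lambda v$.

For each pair, append $z=\lambda(v+v')/2$, which has norm $\lambda^2$. Its squared distance from $tv$ or $tv'$ is $t^2-2\lambda^3t+\lambda^4$. Over $t\ge1$ this is smallest at $t=1$, where it is less than $0.4$. Its squared distance from another such midpoint is $2\lambda^4>0.8$, and from every remaining point it is at least $1$. So (1) holds with equal weights on $v$ and $v'$.

Now advance the original $N$ points two stages along their rays. The directions of the midpoints have inner product at most $\lambda<0.9$ with the original directions, so the argument of Lemma 11 applies. ■

The next construction is where the value of $q^*$ enters.

**Lemma 13.** *Suppose that $\lambda>q^*$. There are an integer $J\ge2$ and $c>0$ with the following property. For every $n\ge2$ there is a configuration of $Jn^{J-1}$ directions, in dimension $O(\log n)$, such that a settled generation with these directions and radius $R$ extends admissibly, within their span, to a generation of size $n^J$ and radius $cR$.*

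*Proof.* The minimum of $2\lambda^2p^2-\lambda(2+\lambda)p+1$ is $1-(2+\lambda)^2/8<0$. It is attained at $p=(2+\lambda)/(4\lambda)<0.86$. We can therefore choose integers $0<k<J$ such that $p=1-k/J<0.86$ satisfies

$$r^2:=1-2\lambda p+\lambda^2p<2\lambda^2p(1-p). \tag{8}$$

Let $\mathcal A$ be the family of $k$-element subsets of $\{1,\dots,J\}$. Take orthonormal vectors $g(a,w)$ indexed by $a\in\mathcal A$ and $w\in\{1,\dots,n\}^a$. For a word $s\in\{1,\dots,n\}^J$ and a position $i$, put

$$u_s=\frac1{\sqrt{|\mathcal A|}}\sum_{a\in\mathcal A}g(a,s|_a),\qquad v_{i,s}=\frac1{\sqrt{p|\mathcal A|}}\sum_{a\not\ni i}g(a,s|_a).$$

These are unit vectors. Since $v_{i,s}$ does not depend on $s_i$, there are $Jn^{J-1}$ distinct vectors $v_{i,s}$, and they are our directions. Counting gives

$$\frac1J\sum_{i=1}^Jv_{i,s}=\sqrt p\,u_s,\qquad\langle v_{i,s},u_s\rangle=\sqrt p. \tag{9}$$

If two words differ at a position, they share no term $g(a,\cdot)$ for which $a$ contains that position. Let $p'=1-k/(J-1)<p$. It follows that:

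- distinct $u$'s have inner product at most $p$;
- distinct directions have inner product at most $p'$ (also when they omit different positions);
- $\langle v,u_s\rangle\le p'\sqrt p$ for every direction $v$ other than $v_{1,s},\dots,v_{J,s}$.

Take $R=1$, and let the image of each direction $v$ be $\lambda v$. Append the $n^J$ points $z_s=\lambda\sqrt p\,u_s$ in any order. By (9), $z_s$ is the average of the images of $v_{1,s},\dots,v_{J,s}$, and its distance from each of these $J$ points is $r<1$.

No earlier point is nearer. A point $tv$ with $t\ge1$ is at squared distance at least $t^2-2\lambda pt+\lambda^2p\ge r^2$. A point of norm at least $2$ is at distance more than $1$. Another $z_{s'}$ is at squared distance at least $2\lambda^2p(1-p)$, which exceeds $r^2$ by (8). So (1) holds, and the $z_s$ form a generation.

To reduce the dimension, use mutually orthogonal subspaces of dimension $O(\log n)$, one for each $a$. In each, choose the unit vectors $g(a,\cdot)$ with pairwise inner products smaller in absolute value than a small constant. The Johnson–Lindenstrauss lemma provides such vectors. The norms of the $u$'s and $v$'s and the identities (9) are unchanged. The other inner products change only slightly, which is harmless because $p'<p<0.86$ and (8) is strict. ■

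### 5.3 The rates

**Theorem 14.** *The following hold with positive constants depending only on $q$.*

*(a) If $0.81\le q<1$, some $q$-contraction of $\ell_2$ has an imitation sequence with $e_m\ge cm^{-C}$ for all $m$.*

*(b) If $q^*<q<1$, some $q$-contraction of $\ell_2$ has an imitation sequence with $e_m\ge c(\log(m+1))^{-C}$ for all $m$.*

*(c) If $q^*<q<1$ and $d$ is large, some $q$-contraction of $\mathbb R^d$ has an imitation sequence with $e_m\ge d^{-C}$ for all $m\le2^{cd}$.*

By Propositions 3 and 4, only the constants can be improved in (b), and the same is true of (a) when $q<q^*$.

*Proof.* Choose $\lambda\in[0.805,0.85]$ with $\lambda<q$, and with $\lambda>q^*$ in (b) and (c). Choose $\eta$ so that $\lambda+21\eta\le q$. By Lemma 9 it suffices to construct admissible runs. Each begins with the run of Lemma 10 and continues in rounds. A round consists of Lemma 11 followed by Lemma 12 or Lemma 13.

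Each round multiplies the radius by a constant. Hence all points up to the end of round $i$ have norm at least $\theta^{i+1}\|x_1\|$, for some constant $\theta>0$. Let $N_i$ be the size of the generation after round $i$. The run then has at least $N_i$ points, so

$$e_m\ge\theta^{i+1}\qquad\text{whenever }m\le N_i. \tag{10}$$

For (a), use Lemma 12 in every round. Then $N_i\ge(4/3)^i$, and (10) gives the claim.

For (b), use Lemma 12 until the size exceeds a large constant. Thereafter use Lemma 13 with $n=\lfloor(N_i/J)^{1/(J-1)}\rfloor$. Since $J/(J-1)>1+1/J$, this gives $N_{i+1}\ge N_i^{1+1/J}$. Thus $\log N_i$ grows geometrically, and (10) again gives the claim.

For (c), proceed as in (b), placing the successive configurations alternately in two fixed orthogonal complex subspaces of an even dimensional subspace of $\mathbb R^d$. Each can accommodate Lemma 13 for $n\le n_d:=\lceil2^{cd}\rceil$, if $c$ is small. Cap $n$ at $n_d$. After $O(\log d)$ rounds the size is at least $n_d$, and (10) gives the bound. Complete the run by advancing the last generation along its rays forever. ■

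## 6 Concluding Remarks

The imitation game algorithm converges on every contraction of a Hilbert space, but it does not inherit the speed of simple iteration. Under the Lemke rule it has no linear rate independent of the dimension once $q$ is close enough to one. With arbitrary equilibria, a polynomial rate is guaranteed below $2\sqrt2-2$ and fails above it. In both cases the delay comes from remembering points that are far from the fixed point. These are worst case statements about specially constructed Lipschitz maps, and they are consistent with the good numerical performance that has been reported.

Several questions remain. For the Lemke rule in Hilbert space there is a wide gap between Theorem 7 and Proposition 3. Our $q_0$ is very close to one, and we have not located the factor, between $1/2$ and $q_0$, at which linear convergence first fails under that rule. For arbitrary equilibria we have not determined the rate at $q=q^*$ itself. Finally, we do not know whether some other way of selecting the equilibria gives a linear rate, independent of the dimension, for every $q<1$.

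## References

D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 12:547–560, 1965.

G. Darbo. Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova*, 24:84–92, 1955.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5:379–416, 1989.

U. Jang and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22:77–108, 1934.

V. V. Mai and M. Johansson. Anderson acceleration of proximal gradient methods. In *Proc. 37th International Conference on Machine Learning*, 2020.

A. McLennan and R. Tourky. From imitation games to Kakutani. Manuscript, October 17, 2005.

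A. McLennan and R. Tourky. Imitation games and computation. *Games Econom. Behav.*, 70:4–11, 2010.

W. D. Morris, Jr. Lemke paths on simple polytopes. *Math. Oper. Res.*, 19:780–789, 1994.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, 1981.

QuantEcon. Documentation of `compute_fixed_point` and `mclennan_tourky`. quanteconpy.readthedocs.io.

T. Quartz, J. Liu, and H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 2:139–144, 1955.

E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.*, 30:2251–2271, 2020.

R. Savani and B. von Stengel. Hard-to-solve bimatrix games. *Econometrica*, 74:397–429, 2006.

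G. van Iterson. *Mathematische und mikroskopisch-anatomische Studien über Blattstellungen*. Gustav Fischer, Jena, 1907.
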